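# Weak and Average Regret Separate in Contextual Dueling Bandits with Smooth Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

For contextual dueling bandits with linear utilities, Bengs, Saha and Hüllermeier (2022) concluded that weak regret admits no better worst-case guarantee than average regret. They also asked whether linearity can be relaxed. We study utilities that are $\beta$-Hölder functions of a random $d$-dimensional context, under a margin condition with exponent $\alpha$. For all $\beta\ge1$, $\alpha\in[0,1]$ and at least four arms, the minimax weak and average regrets are, up to subpolynomial factors,
$$T^{1-\frac{\beta(1+\alpha)}{2\beta+d}}\qquad\text{and}\qquad T^{1-\frac{\beta(1+\alpha)}{2\beta+d+(\alpha\beta-1)_+}}.$$
Weak regret is therefore polynomially easier exactly when $\alpha\beta>1$. In that regime no learner is optimal for both criteria: the optimal weak regret forces an average regret of order $T^{1-2/(2\beta+d)}$, and this price is attained. A two-armed example shows that duels are polynomially harder than numerical rewards even when the decision regions are almost half-spaces.

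## 1 Introduction

A *contextual bandit* learner sees side information, chooses an arm and receives a numerical reward. A *contextual dueling bandit* learner chooses two arms and learns only which of them won a noisy comparison. Two performance measures are common for duels. The *average regret* charges for both arms, while the *weak regret* charges only for the better one.

Bengs et al. (2022) studied this problem under *linear stochastic transitivity* (LST), where the winning probability is a known function of the difference of two latent utilities. Their utilities are linear in the context. They gave algorithms whose average regret grows like $\sqrt T$, up to logarithms, and a lower bound of the same order for weak regret. They concluded that the weaker criterion brings no gain in the worst case, and proposed nonlinear utilities as future work.

We determine how far this conclusion extends to smooth utilities. Smoothness allows a learner to resolve a near tie using comparisons made at nearby contexts, where the best arm is obvious. Such comparisons are free under weak regret but costly under average regret. The difference matters once the region of near ties is thinner than the distance over which the learner can extrapolate.

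### Our Contributions

**(1). Lower bounds for both regrets.** We construct instances in which all near ties lie in a thin slab. For $\alpha\beta>1$ they force an average regret polynomially larger than the classical rate for nonparametric bandits (Theorem 3.1).

**(2). Matching learners.** Both lower bounds are attained (Theorems 3.4 and 3.5). The main tool is a bound on the number of small cubes that can contain a near tie (Lemma 3.3).

**(3). A conflict between the two criteria.** We prove a trade-off between weak and average regret (Theorem 3.2). It is tight at the weak-optimal end in every dimension, and along the whole curve for $d=1$.

**(4). Two arms.** Duels are harder than rewards already for two arms. For $d=1$ and $\alpha\beta>1$, the two-armed minimax exponent is a step function of $\alpha$ (Theorem 3.7).

**Outline.** Section 2 introduces the model and Section 3 states the results. Sections 4 and 5 discuss earlier work and open questions. The proofs are in the appendices.

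**Notation.** We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$ and $\|v\|_V=\sqrt{v^\top Vv}$. Positive constants $c,C$ depend only on $n$, $d$ and the parameters in (A1)–(A3) below. Unnumbered constants may change from line to line. The symbol $\tilde O$ hides a power of $\log T$ if $\alpha\beta\ne1$, and a factor $e^{C\sqrt{\log T}}$ if $\alpha\beta=1$. Throughout, $T\ge2$.

## 2 Linear Stochastic Transitivity with Smooth Utilities

Each arm $i\in[n]$ has an unknown utility $u_i:[0,1]^d\to[-1,1]$. In context $x$,
$$\mathbb P(i\succ j\mid x)=F\big(u_i(x)-u_j(x)\big),$$
where $F$ is a known distribution function with $F(-z)=1-F(z)$. Let $\Delta(x)$ be the difference between the largest and second-largest utility at $x$, so that $\Delta(x)=0$ at a tie for first place.

Fix $\beta\ge1$, $\alpha\in[0,1]$ and $k=\lceil\beta\rceil-1$. We assume the following.

- **(A1)** The partial derivatives of each $u_i$ up to order $k$ are bounded by $L\ge 1$. Those of order $k$ are $(\beta-k)$-Hölder with constant $L$.
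- **(A2)** Contexts are i.i.d. with a density in $[f_0,1/f_0]$, where $f_0\in(0,1]$. Moreover, $\mathbb P(\Delta(x)\le\delta)\le K\delta^\alpha$ for all $\delta>0$.
- **(A3)** All difference quotients of $F$ on $[-2,2]$ lie in $[\mu,\bar\mu]$, where $0<\mu\le\bar\mu<\infty$.

**Examples.** The Bradley–Terry–Luce, Thurstone–Mosteller and exponential-noise models satisfy (A3). The value $\alpha=0$ imposes no margin restriction, while $\alpha=1$ covers utilities that cross with nonzero slope.

**Larger margin exponents.** Suppose different arms are uniquely optimal at two points. Every segment joining small neighbourhoods of these points contains a tie. By Lipschitz continuity, $\mathbb P(\Delta\le\delta)$ is then at least of order $\delta$. Hence $\alpha>1$ would force one arm to be optimal everywhere.

## 3 Contextual Dueling Bandits

### 3.1 Problem Setting

In round $t\in[T]$ the learner sees $x_t$, selects $(i_t,j_t)\in[n]^2$ and observes $Y_t=1_{[i_t\succ j_t]}$. As in Bengs et al. (2022), the two arms may coincide. With $u_*=\max_i u_i$, the instantaneous regrets are
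$$r_t^a=u_*(x_t)-\tfrac12\big(u_{i_t}(x_t)+u_{j_t}(x_t)\big),\qquad r_t^w=u_*(x_t)-\max\{u_{i_t}(x_t),u_{j_t}(x_t)\}.$$

The learner may randomize, and it knows $T$ and the parameters in (A1)–(A3). Let $A_T$ and $W_T$ be the suprema of its expected cumulative average and weak regret over all instances satisfying these assumptions. Clearly $W_T\le A_T$. Define
$$e_w=1-\frac{\beta(1+\alpha)}{2\beta+d},\qquad e_a=1-\frac{\beta(1+\alpha)}{2\beta+d+(\alpha\beta-1)_+},\qquad e_*=1-\frac2{2\beta+d}.$$

All our lower bounds use uniform contexts and hold for every $F$ satisfying (A3). They assume that $K$ exceeds a constant depending only on $d$ and $\beta$.

**Theorem 3.1.** *Every learner has $A_T\ge cT^{e_a}$ if $n\ge3$, and $W_T\ge cT^{e_w}$ if $n\ge4$.*

When $\alpha\beta>1$ we have $e_w<e_a$. The next result shows that a learner must pay to exploit this gap.

**Theorem 3.2.** *Let $n\ge4$ and $\alpha\beta>1$. There is $c>0$ such that every learner with $W_T\le cT^{e_a}$ satisfies*
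$$A_T\ \ge\ \frac cT\left(\frac T{W_T}\right)^{\frac{2(2\beta+d-1)}{\beta(1+\alpha)}}.$$

Both theorems come from one construction (Appendix A). A few contending arms differ by bumps of width $h$ and height $\varepsilon\asymp h^\beta$. A further arm has linear utility and overtakes them outside a slab of width about $\varepsilon^\alpha$. If $\alpha\beta>1$, the slab is much thinner than the bumps. Most of the information about a bump then lies where the linear arm is far ahead.

### 3.2 Local Polynomial Learners

Level $s$ partitions $[0,1]^d$ into dyadic cubes of side $h_s=2^{-s}$. For such a cube $Q$ with lower corner $x_Q$, let $\phi_Q(x)$ list the $D=\binom{d+k}{k}$ monomials of degree at most $k$ in $(x-x_Q)/h_s$, each divided by $\sqrt D$. Thus $\|\phi_Q\|\le1$ on $Q$.

A *data set* for $(Q,i,j)$ consists of rounds with $x_t\in Q$ and $(i_t,j_t)=(i,j)$. Extend $F|_{[-2,2]}$ linearly with slope $\mu$ to a function $\tilde F$ on $\mathbb R$. With $\phi_t=\phi_Q(x_t)$ and sums taken over the data set, define
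$$V=I+\sum_t\phi_t\phi_t^\top,\qquad \mu\hat\theta=\sum_t\big(Y_t-\tilde F(\phi_t^\top\hat\theta)\big)\phi_t,\qquad \hat g_{ij}(x)=\phi_Q(x)^\top\hat\theta. \tag{1}$$
The middle equation is the first-order condition of a strongly convex problem, so it has a unique solution. The function $\hat g_{ij}$ estimates $u_i-u_j$ on $Q$.

Exploration is needed only in cubes that contain a near tie. The following lemma bounds how many there are.

**Lemma 3.3.** *Let $\rho=\min(\alpha\beta,1)$, $\lambda\ge1$ and $S\ge1$. The level-$S$ cubes that meet $\{\Delta\le\lambda h_S^\beta\}$ have total volume at most $\lambda^\alpha\,\Gamma_S\,h_S^\rho$, where*
$$\Gamma_S=\begin{cases}C,&\alpha\beta<1,\\ e^{C\sqrt S},&\alpha\beta=1,\\ CS^C,&\alpha\beta>1.\end{cases}$$

So for $\alpha\beta>1$, near ties occupy essentially no more cubes than a hypersurface does. No regularity of the decision regions is assumed.

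#### 3.2.1 Optimal Average Regret

The first learner uses the stage-wise scheme of Auer (2002), which also underlies Sup-CoLSTIM. Each stage uses a finer partition. The constants $C_1,C_2,C_3$ in the two algorithms are chosen sufficiently large.

> **Algorithm 1.** Set $S=\lceil \log_2T/(2\beta+d+(\alpha\beta-1)_+)\rceil$ and $\varepsilon_s=C_1h_s^\beta\sqrt{\log T}$. Keep a data set for each cube of level at most $S$ and each pair $i<j$. Put $\hat g_{ji}=-\hat g_{ij}$ and $\hat g_{ii}=0$.
>
> In round $t$, start with $\mathcal A=[n]$. For $s=0,\dots,S$, let $Q$ be the level-$s$ cube containing $x_t$ and do the following.
>
> 1. If some pair $i<j$ in $\mathcal A$ has $\|\phi_Q(x_t)\|_{V^{-1}}>h_s^\beta$, where $V$ belongs to $(Q,i,j)$, play that pair. Add the round to that data set only, and end the round.
> 2. Otherwise, remove from $\mathcal A$ every $j$ such that $\hat g_{ij}(x_t)>\varepsilon_s$ for some $i\in\mathcal A$.
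>
> If the round has not ended, play $(i,i)$ for any $i\in\mathcal A$, or for any arm if $\mathcal A$ is empty.

**Theorem 3.4.** *For every $n\ge2$, Algorithm 1 has $A_T=\tilde O(T^{e_a})$.*

If $\alpha\beta\le1$, then $e_a=e_w$ and Algorithm 1 attains both exponents. The conclusion of Bengs et al. (2022) therefore persists in this regime.

#### 3.2.2 Optimal Weak Regret

The second learner refines cubes adaptively, as in Perchet and Rigollet (2013). Its first arm is always greedy, and its second arm explores across the whole cube.

> **Algorithm 2.** Set $S=\lceil\log_2T/(2\beta+d)\rceil$, $\tau_s=\lceil C_2h_s^{-2\beta}\log T\rceil$ and $\varepsilon_s=C_3h_s^\beta$. Maintain a partition into *active* cubes. Each active cube $Q$ has a set of arms $\mathcal A_Q$ and score functions for these arms. Initially $[0,1]^d$ is active, with all arms and zero scores.
>
> 1. In round $t$, find the active cube $Q\ni x_t$. Let $i_t$ be the *leader*, the arm of $\mathcal A_Q$ with the highest score at $x_t$, breaking ties by index. Draw $j_t$ uniformly from $\mathcal A_Q$. Add the round to the data set $(Q,i_t,j_t)$.
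> 2. When a cube $Q$ of level $s<S$ has received $\tau_s$ rounds, let $i_0$ be an arm that leads on the largest volume in $Q$. Define new scores $\hat u_{i_0}=0$ and $\hat u_j=-\hat g_{i_0j}$ for the other $j\in\mathcal A_Q$. Replace $Q$ by its children $Q'$, which receive these scores and the arms
> $$\mathcal A_{Q'}=\Big\{j\in\mathcal A_Q:\ \hat u_j(x)\ge\max_{i\in\mathcal A_Q}\hat u_i(x)-2\varepsilon_s\text{ for some }x\in Q'\Big\}.$$

**Theorem 3.5.** *Algorithm 2 has $W_T=O(T^{e_w}\log T)$. If $\alpha\beta>1$, it also has $A_T=\tilde O(T^{e_*})$.*

**Corollary 3.6.** *Let $n\ge4$ and $\alpha\beta>1$.*

*(a) Among learners with $W_T\le T^{e_w+o(1)}$, the smallest attainable exponent of $A_T$ is $e_*$, and $e_*>e_a$.*

*(b) Let $d=1$ and $e_w\le\omega<e_a$. Among learners with $W_T\le T^{\omega+o(1)}$, the smallest attainable exponent of $A_T$ is $4(1-\omega)/(1+\alpha)-1$.*

The table gives some values for $\alpha=1$.

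| $(\beta,d)$ | Best weak regret | Best average regret | Best average regret of a weak-optimal learner |
|---|---|---|---|
| $(2,1)$ | $T^{1/5}$ | $T^{1/3}$ | $T^{3/5}$ |
| $(2,2)$ | $T^{1/3}$ | $T^{3/7}$ | $T^{2/3}$ |
| $(3,2)$ | $T^{1/4}$ | $T^{2/5}$ | $T^{3/4}$ |

For $\alpha<1$, the curve in (b) has a jump. Algorithm 1 attains the exponent $1/(2+\alpha)$ for both regrets. Any improvement of the weak exponent raises the average exponent above $(2-\alpha)/(2+\alpha)$.

### 3.3 Two Arms

With two arms the weak regret can be made zero, so only the average regret is of interest.

**Theorem 3.7.** *Let $n=2$.*

*(a) If $\alpha=1$, every learner has $A_T\ge cT^{e_a}=cT^{\frac{\beta+d-1}{3\beta+d-1}}$. This holds already on instances whose decision boundary is the graph of a $1$-Lipschitz function of $(x_2,\dots,x_d)$ with values in $[1/4,3/4]$.*

*(b) If $d=1$, $\alpha\beta>1$ and $q=\lfloor1/\alpha\rfloor$, the minimax average regret is $T^{q/(2q+1)}$ up to logarithmic factors.*

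In (a), each decision region fills a constant fraction of every small ball centred in it. Under this regularity condition, Hu et al. (2022) obtain regret $T^{d/(2\beta+d)}$, up to logarithms, from numerical rewards. Duels are thus polynomially harder for every $\beta>1$. Part (b) shows that the condition $n\ge3$ in Theorem 3.1 cannot be dropped.

## 4 Related Work

For linear utilities and arbitrary contexts, $\sqrt T$ rates are given by Saha (2021), Bengs et al. (2022) and Li et al. (2024). General function classes are treated by Saha and Krishnamurthy (2022), Sekhari et al. (2023), Ben Yahmed et al. (2026) and Zhang et al. (2026). The closest of these is Sekhari et al., whose bound adapts to the number of near ties but charges at least a constant for each of them. We know of no earlier minimax rates for duels with smooth utilities under a margin condition. Without contexts, the weak regret on a fixed instance can be bounded in $T$ (Chen and Frazier, 2017).

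With numerical rewards, the exponent $e_w$ is due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) for $\beta\le1$. Hu et al. (2022) extended it to $\beta\ge1$ for regular decision regions. It corresponds to the classification rate of Audibert and Tsybakov (2007).

Lower bounds built from independent bumps are standard in that literature. Placing the bumps along a boundary, as in Theorem 3.7(a), follows work on active learning by Castro and Nowak (2008) and Locatelli et al. (2017). Our main construction adds an arm that confines the contenders to a slab of freely chosen width. This is what reaches every $\alpha$ and produces the trade-off.

Locatelli et al. count cubes containing near ties through Lipschitz continuity. That argument gives Lemma 3.3 with $\alpha$ in place of $\min(\alpha\beta,1)$, which loses a power of $T$ whenever $\beta>1$ and $0<\alpha<1$. Our proof iterates, across scales, Yomdin's idea of controlling level sets by those of Taylor polynomials (see Yomdin and Comte, 2004). The estimator (1) is a regularized form of the quasi-likelihood estimator of Filippi et al. (2010). Local polynomials were treated as misspecified linear bandits by Liu et al. (2021).

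## 5 Conclusion and Future Work

For smooth utilities and at least four arms, weak and average regret have the same minimax exponent exactly when $\alpha\beta\le1$. Beyond this threshold weak regret is easier, and optimizing it has a polynomial cost in average regret.

Several questions remain open. For $d\ge2$ we match Theorem 3.2 only at its weak-optimal end. The rates for fewer than four arms are only partly determined. We have not optimized the subpolynomial factors or the dependence on $n$, and our learners need to know the class parameters.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Audibert, J.-Y., Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- Ben Yahmed, A., Abeille, M., Calauzènes, C. (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
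- Bengs, V., Saha, A., Hüllermeier, E. (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. arXiv:2202.04593.
- Carbery, A., Christ, M., Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Castro, R., Nowak, R. (2008). Minimax bounds for active learning. *IEEE Trans. Inf. Theory* 54.
- Chen, B., Frazier, P. (2017). Dueling bandits with weak regret. arXiv:1706.04304.
- Filippi, S., Cappé, O., Garivier, A., Szepesvári, C. (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
- Hu, Y., Kallus, N., Mao, X. (2022). Smooth contextual bandits: bridging the parametric and non-differentiable regret regimes. *Oper. Res.* 70.
- Li, X., Zhao, H., Gu, Q. (2024). Feel-good Thompson sampling for contextual dueling bandits. arXiv:2404.06013.
- Liu, Y., Wang, Y., Singh, A. (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*.
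- Locatelli, A., Carpentier, A., Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. *COLT*.
- Perchet, V., Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* 41.
- Rigollet, P., Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.
- Saha, A. (2021). Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*.
- Saha, A., Krishnamurthy, A. (2022). Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*.
- Sekhari, A., Sridharan, K., Sun, W., Wu, R. (2023). Contextual bandits and imitation learning via preference-based active queries. arXiv:2307.12926.
- Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159.
- Yomdin, Y., Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.
- Zhang, C., Li, X., Di, Q., Zhang, W., Gu, Q. (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

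## A Lower Bounds: Proofs of Theorems 3.1 and 3.2

In the constructions, $x_1$ denotes the first coordinate of a generic context $x$.

### A.1 A Testing Lemma

Let $m\in\{2,3\}$. Consider instances indexed by $\sigma\in[m]^M$, with uniform contexts and all utility differences in $[-1,1]$. Let $B_1,\dots,B_M\subset[0,1]^d$ be disjoint sets with *cores* $B_\ell^\circ\subset B_\ell$ of volume at least $p$. Suppose that:

- **(i)** switching $\sigma_\ell$ from $1$ to $j$ changes only $u_j$, only on $B_\ell$, and by at most $4\varepsilon$;
- **(ii)** on $B_\ell^\circ$, arm $\sigma_\ell$ exceeds every other arm by at least $\varepsilon/8$.

Round $t$ is a *probe* of $\ell$ if $x_t\in B_\ell$, $i_t\ne j_t$, and one of the two arms lies in $\{2,\dots,m\}$. Draw $\sigma$ uniformly, and let $N_\ell$ be the expected number of probes of $\ell$ given $\sigma_\ell=1$.

**Lemma A.1.** *There is $c_1>0$, depending only on $\mu$ and $\bar\mu$, such that every learner satisfies at least one of the following.*

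- ***(I)** Its expected regret is at least $TMp\varepsilon/192$. This refers to weak regret if $m=3$ and to average regret if $m=2$.*
- ***(II)** $N_\ell>c_1/\varepsilon^2$ for at least $M/2$ indices $\ell$.*

*Proof.* Fix $\ell$ with $N_\ell\le c_1/\varepsilon^2$. Let $P_j$ be the joint law, given $\sigma_\ell=j$, of the other coordinates of $\sigma$, the learner's random seed and the history.

By (A3), all winning probabilities lie in $[\mu,1-\mu]$. The chain rule, the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ and (i) give
$$\mathrm{KL}(P_1\|P_j)\le \frac{32\bar\mu^2}{\mu}\,\varepsilon^2N_\ell .$$
Take $c_1=\mu/(256\bar\mu^2)$. By Pinsker's inequality, $P_1$ and $P_j$ are within total variation distance $1/4$.

Say that a pair *misses* $j$ if it does not contain $j$ (for $m=3$), or if it differs from $(j,j)$ (for $m=2$). Every pair misses some $j\in[m]$. Let $f_{t,j}\in[0,1]$ be the probability that the pair of round $t$ misses $j$, given the seed, the past and the event $x_t\in B_\ell^\circ$. This is the same function of the seed and the past under every $P_j$, and $\sum_jf_{t,j}\ge1$. Hence
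$$\sum_{j=1}^m\mathbb E_jf_{t,j}\ge1-\frac{m-1}4\ge\frac12.$$

By (ii), missing $\sigma_\ell$ on the core costs at least $\varepsilon/16$. Since $x_t$ is independent of the past, the expected regret on $B_\ell^\circ$ is at least $\frac13\cdot\frac12\cdot Tp\varepsilon/16$. If (II) fails, this applies to at least $M/2$ disjoint cores, which gives (I). ∎

### A.2 The Slab Instances

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$ and has negative derivative on $(\frac12,1)$. For $h\le1/4$, put
$$\varepsilon=c_0h^\beta,\qquad w=\varepsilon^\alpha\ge\varepsilon.$$
Given centres $z_\ell$ at mutual distance at least $2h$, let
$$\psi_\ell(x)=\psi(\|x-z_\ell\|/h),\qquad B_\ell=\{x\in[0,1]^d:\|x-z_\ell\|<h\}.$$

Any sum of distinct functions $4\varepsilon\psi_\ell$ has derivatives of order $r\le k+1$ bounded by $C\varepsilon h^{-r}$. Its Hölder constant in (A1) is therefore at most $C\varepsilon h^{-\beta}$. Fix $c_0\le1/64$ so small that this constant, the derivatives up to order $k$ and the norm of the gradient are all at most $1/16$.

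Choose as centres all points whose first coordinate lies in $\{0,2h,4h,\dots\}\cap[0,w]$ and whose other coordinates are odd multiples of $h$ in $[h,1-h]$. Define the cores by
$$B_\ell^\circ=\{x\in B_\ell:\|x-z_\ell\|\le h/2,\ x_1\le w\}.$$
Then
$$M\asymp h^{1-d}\max(1,w/h),\qquad p\ge ch^{d-1}\min(h,w),\qquad Mp\ge cw. \tag{2}$$

For $n\ge m+1$, call arms $1,\dots,m$ the *contenders* and set
$$u_1=0,\qquad u_j=-(j-1)\varepsilon+4\varepsilon\sum_{\ell:\sigma_\ell=j}\psi_\ell\quad(2\le j\le m),\qquad u_{m+1}(x)=\frac{x_1-2w}8.$$
Any further arms have constant utility $-1/2$.

Assumption (A1) and property (i) hold, and all utility differences lie in $[-1,1]$. On $B_\ell^\circ$, arm $\sigma_\ell$ has nonnegative utility and exceeds the other contenders by at least $\varepsilon$. Also $u_{m+1}\le-w/8\le-\varepsilon/8$ there. This proves (ii).

**Lemma A.2.** *These instances satisfy $\mathbb P(\Delta\le\delta)\le K_0\delta^\alpha$ for all $\delta>0$, where $K_0$ depends only on $d$.*

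*Proof.* We may assume $\delta<1/2$. If $\Delta(x)\le\delta$, the two best arms lie in $[m+1]$, because $u_*\ge0$. One of them is a contender, with utility at most $3\varepsilon$. Thus $u_{m+1}(x)\le3\varepsilon+\delta$, that is,
$$x_1\le2w+24\varepsilon+8\delta.$$
For $\delta>\varepsilon/2$ the right side is at most $60\delta^\alpha$, and we are done.

Now let $\delta\le\varepsilon/2$, so that $x_1\le30w$. There are two cases.

*Arm $m+1$ is within $\delta$ of a contender $j$.* Since $\partial_1(u_{m+1}-u_j)\ge1/16$, this set has volume at most $32\delta$ for each $j$.

*Two contenders are within $\delta$ of each other.* Then some $4\psi_\ell(x)$ is within $\delta/\varepsilon$ of $1$ or $2$. So $x$ lies in one of two spherical shells around $z_\ell$, with radii in $[h/2,h]$ and thickness at most $Ch\delta/\varepsilon$. Each shell has volume at most $Ch^d\delta/\varepsilon$.

If $30w\ge h$, there are at most $Cwh^{-d}$ shells. If $30w<h$, there are at most $Ch^{1-d}$ shells, all centred on $\{x_1=0\}$, and at most a fraction $Cw/h$ of each lies in $\{0\le x_1\le30w\}$. Either way, the total volume is at most
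$$Cw\delta/\varepsilon=C\varepsilon^{\alpha-1}\delta\le C\delta^\alpha. \qquad ∎$$

By (2), alternative (I) gives regret at least $c_2T\varepsilon^{1+\alpha}$ on these instances, for a constant $c_2>0$.

### A.3 Proof of Theorem 3.1

Always $N_\ell\le T(2h)^d$. Taking $h=cT^{-1/(2\beta+d)}$ with $c$ small therefore excludes (II), and (I) gives regret at least $cT^{e_w}$. With $m=3$ this proves the weak regret bound. With $m=2$ it proves the average regret bound for $\alpha\beta\le1$.

Now let $\alpha\beta>1$ and $m=2$. Given $\sigma_\ell=1$, every probe of $\ell$ has average regret at least $\varepsilon/2$. So (II) yields expected average regret at least $cM/\varepsilon\ge ch^{1-d-\beta}$. Consequently,
$$A_T\ge c\min\big\{Th^{\beta(1+\alpha)},\,h^{1-d-\beta}\big\}.$$
For $h=\frac14T^{-1/(2\beta+d-1+\alpha\beta)}$, both terms have order $T^{e_a}$. ∎

### A.4 Proof of Theorem 3.2

Take $m=3$. By Theorem 3.1 we have $W_T>0$, so we can choose $h$ with $c_2T\varepsilon^{1+\alpha}=2W_T$. Put
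$$y=\frac{c_1}{2T\varepsilon^2(2h)^{d-1}}.$$
If the constant in the hypothesis $W_T\le cT^{e_a}$ is small, then so is $Th^{2\beta+d-1+\alpha\beta}$. We may thus assume $h\le1/4$ and $y\ge4w$. Our choice of $h$ excludes (I), so (II) holds.

The expected number of contexts in $B_\ell\cap\{x_1<y\}$ is at most $Ty(2h)^{d-1}=c_1/(2\varepsilon^2)$. Consider an index $\ell$ as in (II) and condition on $\sigma_\ell=1$. In expectation, at least $c_1/(2\varepsilon^2)$ probes of $\ell$ then occur in $\{x_1\ge y\}$.

At such a context, $u_4\ge y/16$ while $u_2,u_3<0$. Each of these probes therefore has average regret at least $y/32$. Hence
$$A_T\ge\frac M2\cdot\frac13\cdot\frac{c_1}{2\varepsilon^2}\cdot\frac y{32}\ \ge\ \frac cT\,h^{-2(2\beta+d-1)}.$$
Substituting $h\asymp(W_T/T)^{1/(\beta(1+\alpha))}$ completes the proof. ∎

## B Proofs of the Regret Upper Bounds

### B.1 Proof of Lemma 3.3

We use the following consequence of Wongkew (1993). For a nonzero polynomial of degree at most $k$ and any $r>0$, the points of $[0,1]^d$ within distance $r$ of its zero set have volume at most $C(d,k)\,r$.

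Let $E=\{\Delta\le\lambda h_S^\beta\}$, and let $v_s$ be the total volume of the level-$s$ cubes meeting $E$. Fix $0\le s<s'\le S$ and a level-$s$ cube $Q$ meeting $E$. By (A1), there are polynomials $P_i$ of degree at most $k$ with $|u_i-P_i|\le b:=Ch_s^\beta$ on $Q$. Put $\zeta=\lambda h_S^\beta+2b$.

Call a level-$s'$ subcube of $Q$ *cut* if it contains a zero of some polynomial $P_l-P_i-\zeta$ that is not identically zero. After rescaling $Q$, Wongkew's bound shows that the cut subcubes fill at most a fraction $C2^{s-s'}$ of $Q$.

Consider an uncut subcube containing a point $x\in E$, and let $i,j$ be the two best arms at $x$. The inequalities
$$P_l-P_i\le\zeta,\qquad P_l-P_j\le\zeta\qquad(l\in[n])$$
hold at $x$. They hold on the whole subcube, because none of the polynomials changes sign there. So both $i$ and $j$ are within $\zeta+2b$ of optimal throughout the subcube, which therefore lies in $\{\Delta\le C\lambda h_s^\beta\}$. By (A2), this last set has volume at most $C\lambda^\alpha h_s^{\alpha\beta}$.

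Summing over $Q$ gives, for some $C_4\ge1$,
$$v_{s'}\le C_4\big(2^{s-s'}v_s+\lambda^\alpha2^{-\alpha\beta s}\big).$$
Set $a_s=2^sv_s/\lambda^\alpha$, so that $a_s\le2^s$. The recursion becomes
$$a_{s'}\le C_4\big(a_s+2^{s'-\alpha\beta s}\big). \tag{3}$$

**Case 1: $\alpha\beta<1$.** Fix an integer $r$ with $C_42^{-r(1-\alpha\beta)}\le1/2$. The sequence $\tilde a_s=a_s2^{-s(1-\alpha\beta)}$ satisfies $\tilde a_{s+r}\le \tilde a_s/2+C_42^{r\alpha\beta}$. It is therefore bounded by a constant.

**Case 2: $\alpha\beta=1$.** With $r=\lceil\sqrt S\rceil$, (3) gives $a_{s+r}+2^r\le2C_4(a_s+2^r)$. Level $S$ is reached from a level below $r$ in at most $\sqrt S$ steps. Hence $a_S\le(2C_4)^{\sqrt S}2^{r+1}$.

**Case 3: $\alpha\beta>1$.** Take $s=\lceil s'/(\alpha\beta)\rceil$. Once $s'$ exceeds a constant, $s/s'$ is bounded away from $1$, and (3) gives $a_{s'}+1\le2C_4(a_s+1)$. Descending from $S$ to a constant level takes $O(\log S)$ steps. Hence $a_S\le CS^C$.

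In each case, $v_S=\lambda^\alpha2^{-S}a_S$ satisfies the claimed bound. ∎

### B.2 Estimation Error

**Lemma B.1.** *For either algorithm, the following holds with probability at least $1-CT^{-2}$. At all times, for every data set $(Q,i,j)$ of level $s$ and size $N$, and for every $x\in Q$,*
$$\big|\hat g_{ij}(x)-(u_i-u_j)(x)\big|\le C\,\|\phi_Q(x)\|_{V^{-1}}\big(\sqrt{\log T}+h_s^\beta\sqrt N\big).$$

*Proof.* Taylor expansion gives $\theta^\circ$ with $\|\theta^\circ\|\le C$ and $|u_i-u_j-\phi_Q^\top\theta^\circ|\le Ch_s^\beta$ on $Q$. Thus
$$Y_t=\tilde F(\phi_t^\top\theta^\circ)+b_t+\eta_t,$$
where $|b_t|\le Ch_s^\beta$ and $\eta_t$ is conditionally centred and $\frac12$-sub-Gaussian.

Let $e=\hat\theta-\theta^\circ$, and take the inner product of the estimating equation in (1) with $e$. Since $\tilde F$ has slope at least $\mu$, the Cauchy–Schwarz inequality gives
$$\mu\|e\|_V^2\le\|e\|_V\Big(\Big\|\sum_t\eta_t\phi_t\Big\|_{V^{-1}}+Ch_s^\beta\sqrt N+\mu\|\theta^\circ\|\Big).$$

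Membership of a round in the data set is decided before $Y_t$ is seen. Theorem 1 of Abbasi-Yadkori et al. (2011) therefore applies: with probability at least $1-\delta$, at all times,
$$\Big\|\sum_t\eta_t\phi_t\Big\|_{V^{-1}}^2\le\tfrac12\log\big(\sqrt{\det V}/\delta\big).$$
Use $\det V\le(1+T)^D$, take $\delta=T^{-3}$, and apply a union bound over the at most $CT$ data sets. The claim follows from $|\phi_Q(x)^\top e|\le\|\phi_Q(x)\|_{V^{-1}}\|e\|_V$, once the Taylor error at $x$ is included.

That error is absorbed by the stated bound. Indeed, $\|\phi_Q(x)\|\ge D^{-1/2}$ and $V\preceq(1+N)I$, so $h_s^\beta\le\sqrt D\,\|\phi_Q(x)\|_{V^{-1}}\,h_s^\beta\sqrt{1+N}$. ∎

The failure event contributes $O(1)$ to the expected regret.

### B.3 Proof of Theorem 3.4

Each round added to a level-$s$ data set multiplies $\det V$ by at least $1+h_s^{2\beta}$. Its size therefore satisfies
$$N\le2D\,h_s^{-2\beta}\log(1+T). \tag{4}$$

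Work on the event of Lemma B.1. By (4), all estimates used in Step 2 of stage $s$ have error at most $\varepsilon_s$, provided $C_1$ is large. Hence an optimal arm is never removed, and every arm surviving stage $s$ is within $2\varepsilon_s$ of optimal.

Rounds stored at stage $0$ cost $O(\log T)$ in total. A round stored at stage $s\ge1$ plays two distinct survivors of stage $s-1$. It costs at most $2\varepsilon_{s-1}$, and its context satisfies $\Delta(x_t)\le2\varepsilon_{s-1}$. By Lemma 3.3 with $\lambda=C\sqrt{\log T}$, such rounds occur in $\tilde O(h_s^{\rho-d})$ cubes. By (4), their total cost is $\tilde O(h_s^{\rho-d-\beta})$.

A round that is not stored costs at most $2\varepsilon_S1_{[\Delta(x_t)\le2\varepsilon_S]}$. Summing over the stages and applying (A2) gives
$$A_T=\tilde O\big(h_S^{\rho-d-\beta}+Th_S^{\beta(1+\alpha)}\big).$$
Since $\alpha\beta-\rho=(\alpha\beta-1)_+$, both terms have order $T^{e_a}$. ∎

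### B.4 Proof of Theorem 3.5

**Step 1: accuracy on whole cubes.** Let $\phi$ be the feature map of the unit cube. Nonzero polynomials vanish only on null sets, and the unit sphere is compact. So there is $\eta>0$ such that $\{|\phi^\top\theta|\le\eta\}$ has volume at most $1/(2n)$ for every unit vector $\theta$. It follows that
$$\int_E\phi\phi^\top\succeq\frac{\eta^2}{2n}I\qquad\text{whenever }\mathrm{vol}(E)\ge1/n. \tag{5}$$

Condition on the past at the time a cube $Q$ of level $s<S$ becomes active. This determines $i_0$ and the region where it leads, which fills at least a fraction $1/n$ of $Q$. Continue the process beyond $T$ if necessary. The pairs $(x_t,j_t)$ in the next $\tau_s$ visits to $Q$ are then i.i.d.

By (5) and (A2), for each $j\in\mathcal A_Q$ the matrix $\phi_t\phi_t^\top1_{[(i_t,j_t)=(i_0,j)]}$ has mean at least $cI$. Apply Hoeffding's inequality to its entries. For $C_2$ large, the data set $(Q,i_0,j)$ has $V\succeq c\tau_sI/2$ after these visits, with probability at least $1-T^{-3}$.

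Combine this with Lemma B.1 and a union bound. With probability at least $1-CT^{-2}$, every estimate computed in Step 2 of the algorithm has error at most
$$C\tau_s^{-1/2}\big(\sqrt{\log T}+h_s^\beta\sqrt{\tau_s}\big)\le\varepsilon_s$$
on all of $Q$. Differences of the new scores then have error at most $2\varepsilon_s$. The failure event contributes $O(1)$ to either regret.

**Step 2: invariants.** On the event from Step 1, induction on the level gives three properties of every active cube $Q$ of level $s\ge1$.

1. Every arm that is optimal somewhere in $Q$ belongs to $\mathcal A_Q$.
2. The leader is within $2\varepsilon_{s-1}$ of optimal at every point of $Q$.
3. Every arm of $\mathcal A_Q$ is within $4\varepsilon_{s-1}$ of optimal at some point of $Q$.

By property 3, Lipschitz continuity and $\beta\ge1$, every arm of $\mathcal A_Q$ is within $Ch_s$ of optimal throughout $Q$.

Suppose $\Delta>4\varepsilon_{s-1}$ on all of $Q$. Since $Q$ is connected, the optimal arm is then constant on $Q$. By property 3 it is the only member of $\mathcal A_Q$, so $Q$ causes no regret.

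**Step 3: weak regret.** Level $0$ costs $O(\log T)$. Let $G_s=\{\Delta\le2\varepsilon_{s-1}\}$. By property 2, a round at level $s\ge1$ has weak regret at most $2\varepsilon_{s-1}1_{[x_t\in G_s]}$.

Whether $Q$ is active is determined before $x_t$ is drawn. For $s<S$, the expected number of rounds that $Q$ receives with $x_t\in G_s$ is therefore at most
$$\tau_s\,\mathbb P(G_s\mid Q)\le\frac{\tau_s\,\mathbb P(G_s\cap Q)}{f_0h_s^d}.$$
Summing over cubes and levels, and using (A2), we get
$$W_T\le C\log T\sum_{s<S}h_s^{\beta(1+\alpha)-2\beta-d}+CTh_S^{\beta(1+\alpha)}\le CT^{e_w}\log T.$$

**Step 4: average regret.** Let $\alpha\beta>1$. By Step 2 and Lemma 3.3, regret at level $s$ occurs only in a fixed family of cubes of total volume $\tilde O(h_s)$. Each round there costs at most $Ch_s$. Hence
$$A_T=\tilde O\Big(\sum_{s<S}h_s^{1-d}\,\tau_s\,h_s+Th_S^2\Big)=\tilde O(T^{e_*}). \qquad ∎$$

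### B.5 Proof of Corollary 3.6

By Theorem 3.2, a weak exponent $\omega<e_a$ forces an average exponent of at least
$$b(\omega)=\frac{2(2\beta+d-1)(1-\omega)}{\beta(1+\alpha)}-1.$$
We have $b(e_w)=e_*$, which Theorem 3.5 attains. Moreover,
$$b(e_w)>b(e_a)=1-\frac{2\alpha\beta}{2\beta+d-1+\alpha\beta}\ge e_a.$$
This proves (a).

For (b), let $d=1$, so that $e_a=1/(2+\alpha)$ and $b(\omega)=4(1-\omega)/(1+\alpha)-1$. Every $\omega\in[e_w,e_a)$ equals $1-\gamma(1+\alpha)/(2\gamma+1)$ for some $\gamma\in(1/\alpha,\beta]$. Assumption (A1) also holds with $\gamma$ in place of $\beta$, after enlarging $L$ by a constant factor. Run with smoothness $\gamma$, Algorithm 2 has weak exponent $\omega$ and average exponent $1-2/(2\gamma+1)=b(\omega)$. ∎

## C Two Arms: Proof of Theorem 3.7

**Part (a).** Use the bumps of Section A.2, but give every centre the first coordinate $1/2$. Then $M\asymp h^{1-d}$. Set
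$$u_1=0,\qquad u_2(x)=\tfrac12\big(x_1-\tfrac12\big)+\varepsilon\sum_{\ell:\sigma_\ell=2}\psi_\ell(x).$$
Assumption (A1) holds. The bump part has gradient norm at most $1/16$, so $\partial_1u_2\ge1/4$. Hence $\mathbb P(\Delta\le\delta)\le8\delta$, and the decision boundary is a graph of the stated kind.

Take the cores
$$B_\ell^\circ=\big\{x:\|x-z_\ell\|\le h/2,\ -\tfrac32\varepsilon\le x_1-\tfrac12\le-\tfrac12\varepsilon\big\}.$$
They have volume at least $c\varepsilon h^{d-1}$, and arm $\sigma_\ell$ leads by at least $\varepsilon/4$ on $B_\ell^\circ$. So Lemma A.1 applies with $m=2$. Alternative (I) gives $A_T\ge cT\varepsilon^2$.

Choose $h=cT^{-1/(3\beta+d-1)}$ with $c$ so small that $2T\varepsilon(2h)^{d-1}\le c_1/(2\varepsilon^2)$. The left side bounds the expected number of contexts in $B_\ell\cap\{|x_1-\frac12|<\varepsilon\}$. Given $\sigma_\ell=1$, every probe of $\ell$ outside this set costs at least $\varepsilon/4$. Thus (II) gives $A_T\ge cM/\varepsilon$. Both bounds have order $T^{(\beta+d-1)/(3\beta+d-1)}$.

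**Part (b), lower bound.** Let $\kappa>0$ be a small constant and $\varepsilon=\kappa T^{-q/(2q+1)}$. Take $M=1$, $B_1=[0,1]$ and $u_1=0$. Set
$$u_2(x)=\begin{cases}-\kappa x^q-\varepsilon,&\sigma=1,\\ -\kappa x^q+\varepsilon,&\sigma=2.\end{cases}$$
Assumption (A1) holds for small $\kappa$. For $\delta\le1$ we have $\mathbb P(\Delta\le\delta)\le(2\delta/\kappa)^{1/q}\le C\delta^\alpha$.

The core $\{\kappa x^q\le\varepsilon/2\}$ has length of order $\varepsilon^{1/q}$. Under $\sigma=1$, every probe costs at least $\varepsilon/2$. Lemma A.1 gives
$$A_T\ge c\min\{T\varepsilon^{1+1/q},\,1/\varepsilon\}\ge cT^{q/(2q+1)}.$$

**Part (b), upper bound.** We show that the margin exponent improves automatically from $\alpha$ to $1/q$. Let $g=u_2-u_1$ and $\nu=\min(q+1,\beta)$. Then $q\le k$ and $\alpha\nu>1$.

Suppose that $\max_{0\le j\le q}|g^{(j)}(x)|\le r^\nu$ for some $x$ and some $0<r\le1/2$. Taylor's formula gives $|g|\le Cr^\nu$ on an interval of length $r$. By (A2), $r\le Cr^{\alpha\nu}$, which fails when $r$ is a sufficiently small constant. Therefore $\max_{j\le q}|g^{(j)}|\ge c$ everywhere.

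By (A1), these derivatives have a common modulus of continuity. So $[0,1]$ splits into at most $C$ intervals, on each of which $|g^{(j)}|\ge c/2$ for a single $j\le q$.

If $j=0$, the set $\{|g|\le\delta\}$ misses the interval for $\delta<c/2$. If $j\ge1$, we use the sublevel set estimate (see Carbery et al., 1999): on an interval where $|g^{(j)}|\ge a$, the set $\{|g|\le\delta\}$ has length at most $C(j)\,(\delta/a)^{1/j}$.

It follows that $\mathbb P(\Delta\le\delta)\le C\delta^{1/q}$ for all $\delta>0$. Apply Theorem 3.4 with $d=1$ and margin exponent $1/q$. Since $\beta/q>1$, it gives average regret $T^{q/(2q+1)}$ up to logarithmic factors. ∎
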